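# How Fast Does Averaging Predictions Remove the Bias of Constant Step Size SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

In kernel logistic regression, averaging the predictions of stochastic gradient descent, rather than its parameters, has been proposed as a way to remove the bias caused by a constant step size $\gamma$. We ask how fast this happens.

We first show that no source condition on the target guarantees any rate. Given a rate, we construct a kernel whose space is dense in $L_2$ and whose leading eigenfunction is the true log-odds. At every fixed step size, the error exceeds the given rate, both in the sample size $n$ and in the regularization parameter.

We then study the unregularized algorithm with the Gaussian kernel on a cube, an input density bounded above and below, and any nonzero log-odds $\eta_*$ in the kernel's space. For $\gamma=n^{-\alpha}$ with $0<\alpha\le 1/4$, both kinds of averaging have expected excess risk $n^{-2\alpha+o(1)}$. In dimension one, for small $\gamma$ and $\gamma^{-4}\le n\le\exp(\gamma^{-c_0})$, we determine the gain from averaging predictions up to powers of $\log n$. The gain is subpolynomial, and is set by the complex zeros of the partition function $1+e^{\eta_*(z)}$.

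## 1 INTRODUCTION

Stochastic gradient descent (SGD) is often run with a step size that does not decay. For least squares, averaging the iterates is enough to make this converge (Bach and Moulines, 2013; Dieuleveut and Bach, 2016). For other likelihoods, the averaged iterate generally keeps a bias proportional to the step size (Dieuleveut et al., 2020).

Babichev and Bach (2018) proposed to average the predicted means instead. At stationarity, the error of this average is orthogonal to all features, so with a universal kernel it should vanish. They also argued, informally, that with a ridge penalty $\lambda$ and a sufficiently regular target, the limiting error is $O(\lambda)$.

Both arguments concern a limit. We ask what controls the time needed to remove the step-size bias. By analogy with least squares, one would expect the answer to be the regularity of the target $\eta_*$. However, the fluctuations of SGD create a second function that the kernel has to learn. To first order, it is
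$$x\mapsto k(x,x)\tanh\big(\eta_*(x)/2\big),$$
and it can be hard to learn even when $\eta_*$ is very easy.

We obtain three results.

- In Section 4, we show that the error can decrease arbitrarily slowly, at every fixed step size, even when $\eta_*$ is the leading eigenfunction of the kernel. In particular, source conditions do not imply the $O(\lambda)$ estimate.
- In Section 5.2, we treat the Gaussian kernel on a cube of any dimension, with a density bounded above and below. For every nonzero target in its space and $\gamma=n^{-\alpha}$, $0<\alpha\le1/4$, averaging predictions does not improve the exponent of convergence.
- In Section 5.3, we compute the gain in dimension one, up to logarithmic factors, for small $\gamma$ and sample sizes from $\gamma^{-4}$ to $\exp(\gamma^{-c_0})$.

All proofs are in the appendices.

## 2 CONSTANT STEP SIZE SGD WITH KERNELS

Let $k$ be a bounded kernel with reproducing kernel Hilbert space $\mathcal H$ and features $\Phi(x)=k(x,\cdot)$. The pairs $(x_t,y_t)$ are i.i.d., with $x_t\sim p$, $y_t\in\{0,1\}$ and
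$$\mathbb P(y_t=1\mid x_t=x)=\mu_*(x)=\sigma(\eta_*(x)),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$
We always assume $\eta_*\in\mathcal H$, so the model is well specified. Following Babichev and Bach, we call $k$ *universal* if $\mathcal H$ is dense in $L_2(p)$.

Starting from $\eta_0=0$, the algorithm is
$$\eta_t=(1-\gamma\lambda)\eta_{t-1}+\gamma\big[y_t-\sigma(\eta_{t-1}(x_t))\big]\Phi(x_t).\tag{1}$$
We take $\lambda=0$ except in Section 4 and Appendix A.

**The two averages.** We compare averaged parameters and averaged predictions,
$$\bar\mu_n=\sigma(\bar\eta_n),\quad \bar\eta_n=\frac1n\sum_{t=0}^{n-1}\eta_t,\qquad\text{and}\qquad\bar{\bar\mu}_n=\frac1n\sum_{t=0}^{n-1}\sigma(\eta_t).$$

**Performance measure.** Let $\mathcal R(\mu)$ be the excess negative log-likelihood of a prediction function $\mu$ over $\mu_*$. It is an average of Bernoulli Kullback–Leibler divergences, so
$$2\int(\mu-\mu_*)^2dp\ \le\ \mathcal R(\mu)\ \le\ \int\frac{(\mu-\mu_*)^2}{\mu(1-\mu)}\,dp.\tag{2}$$

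All problems in this paper can be learned at a polynomial rate. The classical choice $\gamma=n^{-1/2}$ gives $\mathbb E\,\mathcal R(\bar\mu_n)=O(n^{-1/2})$ (Nemirovski et al., 2009).

## 3 WARM-UP: WHERE THE BIAS GOES

Let $\kappa=\mu_*(1-\mu_*)$, which is bounded away from zero. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\kappa\,dp)$. Define
$$Hf=\int f(x)\Phi(x)\kappa(x)\,dp(x),\qquad A=I-\gamma H.$$
Then $\langle Hf,h\rangle_{\mathcal H}=\langle f,h\rangle$ for $h\in\mathcal H$. The operator $H$ is self-adjoint and positive semidefinite on both spaces.

We linearize as in Polyak and Juditsky (1992). Put
$$u_t=\eta_t-\eta_*,\qquad Q_t=\frac{\sigma(\eta_t)-\mu_*}{\kappa}-u_t.$$
Let $\xi_t$ be $[y_t-\sigma(\eta_{t-1}(x_t))]\Phi(x_t)$ minus its conditional expectation given the past. Then $u_{t+1}=Au_t-\gamma HQ_t+\gamma\xi_{t+1}$. Hence $u_t=v_t+\zeta_t+q_t$, where
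$$v_t=A^tu_0,\qquad \zeta_t=\gamma\sum_{i=1}^tA^{t-i}\xi_i,\qquad q_t=-\gamma\sum_{i=0}^{t-1}HA^{t-1-i}Q_i.\tag{3}$$
Summing the geometric series gives two exact identities, valid from any starting point:
$$\bar\eta_n-\eta_*=\bar v+\bar\zeta+\frac1n\sum_{t<n}(A^{n-1-t}-I)Q_t,\tag{4}$$
$$\frac{\bar{\bar\mu}_n-\mu_*}{\kappa}=\bar v+\bar\zeta+\frac1n\sum_{t<n}A^{n-1-t}Q_t.\tag{5}$$
Here $\bar v$ and $\bar\zeta$ are averages over $t<n$. They are the terms familiar from least squares.

**Heuristic reading.** Let
$$g=\tanh(\eta_*/2).$$
To second order, $Q_t\approx-gu_t^2/2$. In a well-specified model the iterates have covariance close to $\gamma I/2$, as the Ornstein–Uhlenbeck approximation of SGD suggests (see, e.g., Mandt et al., 2017). We therefore expect $\mathbb EQ_t(x)\approx-\gamma k(x,x)g(x)/4$.

The operator $A^n$ damps the eigendirections of $H$ with eigenvalue above $1/(\gamma n)$ and leaves the others almost unchanged. So parameter averaging keeps the part of $k(x,x)g(x)$ that has already been learned, while prediction averaging keeps the part that has not. Section 5 makes this rigorous for the Gaussian kernel.

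## 4 GENERAL UNIVERSAL KERNELS

### 4.1 EARLIER WORK

Let $\bar\eta_{\gamma,\lambda}$ and $\bar{\bar\mu}_{\gamma,\lambda}$ be the stationary means of $\eta_t$ and $\sigma(\eta_t)$. Babichev and Bach (2018, Section 6) derive
$$\int(\mu_*-\bar{\bar\mu}_{\gamma,\lambda})\,\Phi\,dp=\lambda\,\bar\eta_{\gamma,\lambda}.$$
Related moment identities underlie conditional herding (Gelfand et al., 2010) and gradient equilibrium (Angelopoulos et al., 2025). Such identities control the error when it is tested against features.

Babichev and Bach suggest that a source condition on $\eta_*$, meaning that it lies in the range of a power of the kernel integral operator, turns this into an $L_2$ error of order $\lambda$. That step needs regularity of $\bar\eta_{\gamma,\lambda}$, uniformly in $\lambda$. The next result shows that this regularity is not inherited from $\eta_*$.

### 4.2 NO RATE UNDER ANY SOURCE CONDITION

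**Proposition 1.** *Let $p$ be uniform on $[0,1]$ and $\eta_*(x)=x$. Let $\varphi$ be any positive function with $\varphi(T)\to0$ as $T\to\infty$. There is a continuous kernel with the following properties.*

1. *Its space is dense in $L_2(p)$, and $\eta_*$ is the leading eigenfunction of its integral operator on $L_2(p)$.*
2. *For every $\gamma>0$ there is $T_0$ such that, for all $n$ and $\lambda\ge0$ with $T=\min(n,1/\lambda)\ge T_0$,*
$$\mathbb P\Big(\|\bar{\bar\mu}_n-\mu_*\|_{L_2(p)}\ge\varphi(T)\Big)\ge1-e^{-n/100}.$$

The leading eigenfunction satisfies every source condition. Yet for $\lambda=0$, the error is almost surely at least $\varphi(n)$ for all large $n$. For small $\lambda>0$, any limit of $\bar{\bar\mu}_n$ is at distance at least $\varphi(1/\lambda)$ from $\mu_*$.

The proof uses no expansion in $\gamma$. It rests on the fact that a mixture of the curves $\sigma(\theta x)$ can agree with $\sigma(x)$ on an interval only if the mixture is trivial. The kernel is built for the purpose, and it vanishes at $x=0$. We now turn to a standard kernel.

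## 5 THE GAUSSIAN KERNEL

Throughout this section we make the following assumption.

**(G)** The law $p$ has a density on $[-1,1]^d$ bounded between two positive constants. The kernel is $k(x,x')=\exp(-|x-x'|^2/2\tau^2)$ with $\tau>0$ fixed. The target satisfies $\eta_*\in\mathcal H\setminus\{0\}$, and $\lambda=0$.

### 5.1 EARLIER WORK

In finite dimension, Dieuleveut et al. (2020) expand the parameter bias in powers of $\gamma$. Emmanouilidis et al. (2026) and Keslin and Wu (2026) give recent results on that bias. Babichev and Bach (2018, Proposition 1) give the corresponding finite-dimensional expansion for predictions.

Gaussian spaces of fixed bandwidth approximate rough functions slowly (Smale and Zhou, 2003), and gradient descent is accordingly slow to fit such functions (Ma and Belkin, 2017). In those results, the difficulty lies in the target. Here the target may be a single kernel function, and the algorithm itself produces the difficult function. We know of no published lower bound for averaged predictions with a universal kernel.

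### 5.2 BOTH AVERAGES HAVE THE SAME EXPONENT

**Proposition 2.** *Assume (G) and fix $0<\alpha\le1/4$. If the run of length $n$ uses the constant step size $\gamma=n^{-\alpha}$, then*
$$\mathbb E\,\mathcal R(\bar{\bar\mu}_n)=n^{-2\alpha+o(1)}\qquad\text{and}\qquad\mathbb E\,\mathcal R(\bar\mu_n)=n^{-2\alpha+o(1)}.$$

### 5.3 THE GAIN IN DIMENSION ONE

Let $d=1$. The function $\eta_*$ extends to an entire function that tends to zero along the real axis, so it is not constant. By Picard's theorem it takes one of the values $\pm i\pi$. The partition function $1+e^{\eta_*(z)}$ therefore has zeros, and none of them is real.

Let $E_r=\{(\omega+\omega^{-1})/2:1\le|\omega|\le r\}$ be the filled Bernstein ellipse around $[-1,1]$. Define
$$\rho=\min\{r: 1+e^{\eta_*}\text{ has a zero in }E_r\}\in(1,\infty),$$
and, for $T\ge1$,
$$N(T)=\max\{m\ge0:(4\tau^2)^m\,m!\le T\}.$$
By Stirling's formula, $N(T)\sim\log T/\log\log T$.

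**Proposition 3.** *Assume (G) with $d=1$. There are $c_0,C_0,\gamma_0>0$, depending only on $\tau,p,\eta_*$, such that for $\gamma\le\gamma_0$ and $\gamma^{-4}\le n\le\exp(\gamma^{-c_0})$, both ratios*
$$\frac{\mathbb E\,\mathcal R(\bar{\bar\mu}_n)}{\gamma^2\rho^{-2N(\gamma n)}}\qquad\text{and}\qquad\frac{\mathbb E\,\mathcal R(\bar\mu_n)}{\gamma^2}$$
*lie between $(\log n)^{-C_0}$ and $(\log n)^{C_0}$.*

In this range, averaging predictions multiplies the excess risk by
$$\exp\Big(-\big(2\log\rho+o(1)\big)\frac{\log(\gamma n)}{\log\log(\gamma n)}\Big).$$
The improvement is larger than any power of $\log n$ and smaller than any power of $n$. Its leading constant depends on the target only through $\rho$, and does not depend on the input density.

**Consequence for a fixed step size.** In the same setting, suppose that $\mathbb E\,\mathcal R(\bar{\bar\mu}_n)\le K(\gamma)n^{-\varepsilon}$ for all $n$ and all small $\gamma$, with $\varepsilon>0$ fixed. Taking $n=\lfloor\exp(\gamma^{-c_0})\rfloor$ gives $K(\gamma)\ge\exp(\varepsilon\gamma^{-c_0}/2)$ for all small $\gamma$.

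## 6 CONCLUSION

Regularity of the target does not control how fast averaging predictions removes the step-size bias. For general universal kernels, it guarantees no rate at all. For the Gaussian kernel, in the ranges covered above, the speed is that at which the kernel learns $\tanh(\eta_*/2)$, and the complex poles of this function make it subpolynomial.

We have not determined the rate for the Gaussian kernel when $\gamma$ is fixed and $n>\exp(\gamma^{-c_0})$. Our lower bounds concern speed and do not contradict convergence itself. They also do not cover the Laplacian kernel used in the experiments of Babichev and Bach. The heuristic of Section 3 suggests that such rougher kernels suit prediction averaging better.

## APPENDIX A: PROOF OF PROPOSITION 1

**Mixtures of slopes.** For a probability measure $\nu$ on $[-\infty,\infty]$, let $F_\nu(x)=\int\sigma(\theta x)\,d\nu(\theta)$ for $x>0$. We claim that if $F_\nu=\sigma$ on an interval $(0,h)$, then $\nu=\delta_1$.

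The function $\sigma$ is bounded on $\{|\mathrm{Im}\,z|\le|\mathrm{Re}\,z|\}$. So $F_\nu$ is holomorphic in the sector $|\arg x|<\pi/4$, with the atoms at $\pm\infty$ contributing constants. Hence $F_\nu=\sigma$ on $(0,\infty)$, and
$$\int e^x\sigma(-\theta x)\,d\nu(\theta)=e^x\sigma(-x)\le1.$$
For $\theta<1$, the integrand tends to infinity with $x$. Fatou's lemma gives $\nu(\theta<1)=0$. Since $\sigma(\theta x)>\sigma(x)$ for $\theta>1$, the claim follows.

**The kernel.** The smooth functions with compact support in $(0,1)$ that are orthogonal to $\eta_*$ are dense in its orthogonal complement in $L_2(p)$. Choose among them $\psi_1,\psi_2,\dots$, bounded by one, with dense span in that complement. Let $h_j\in(0,1)$ be such that $\psi_1,\dots,\psi_j$ vanish on $[0,h_j]$. Put
$$\Delta_j=\inf\Big\{\|F_\nu-\sigma\|_{L_2[0,h_j]}:\ \nu\big(|\theta-1|\ge1/j\big)\ge1/40\Big\}.$$
The constraint set is weakly compact and excludes $\delta_1$. The objective is weakly continuous by dominated convergence. Thus $\Delta_j>0$.

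Choose $S_j\uparrow\infty$ such that $\varphi(T)\le\Delta_j/2$ for $T\ge S_j$. Then choose $c_i>0$ with
$$\sum_ic_i<\frac13,\qquad j\,S_{j+1}\sum_{i>j}c_i\le\frac{\Delta_j}2\quad\text{for all }j.$$
It suffices that $c_i\le2^{-i-2}$ and $c_i\le2^{-i}\Delta_j/(2jS_{j+1})$ for all $j<i$. Set
$$k(x,x')=xx'+\sum_ic_i\psi_i(x)\psi_i(x').$$
This kernel is continuous, and its space contains $\eta_*$ and every $\psi_i$. The function $\eta_*$ has eigenvalue $1/3$, and all other eigenvalues are at most $\sum_ic_i<1/3$. This proves the first property.

**The iterates near zero.** Fix $\gamma$, and let $S_j\le T<S_{j+1}$. For $T_0$ large, we have $j\ge\max(1+\gamma,16/\gamma)$ and $\lambda\le\min(1/\gamma,1/16)$. By (1),
$$\eta_t(x)=\theta_tx+\sum_ic_ia_{t,i}\psi_i(x),\qquad \theta_t=(1-\gamma\lambda)\theta_{t-1}+\gamma\big[y_t-\sigma(\eta_{t-1}(x_t))\big]x_t,$$
with $|a_{t,i}|\le\min(\gamma n,1/\lambda)\le jT$ for $t<n$. So $|\eta_t(x)-\theta_tx|\le\Delta_j/2$ on $[0,h_j]$. If $\nu_n$ is the empirical law of $\theta_0,\dots,\theta_{n-1}$, then
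$$\|\bar{\bar\mu}_n-\mu_*\|_{L_2(p)}\ge\|F_{\nu_n}-\sigma\|_{L_2[0,h_j]}-\Delta_j/2.$$

**The slope keeps moving.** Call step $t$ *active* if $x_t\ge1/2$ and $|y_t-\sigma(\eta_{t-1}(x_t))|\ge1/2$. Given the past, this has probability at least $\sigma(-1)/2>1/8$. By the Azuma–Hoeffding inequality, for large $n$, at least $n/20$ of the steps $1,\dots,n-1$ are active with probability at least $1-e^{-n/100}$.

If step $t$ is active and $|\theta_{t-1}-1|<1/j$, then
$$|\theta_t-\theta_{t-1}|\ge\gamma/4-2\gamma\lambda\ge\gamma/8\ge2/j.$$
So each active step has an endpoint with $|\theta-1|\ge1/j$. Each index is an endpoint of at most two steps, hence $\nu_n(|\theta-1|\ge1/j)\ge1/40$. The error is therefore at least $\Delta_j/2\ge\varphi(T)$. ∎

## APPENDIX B: THE GAUSSIAN SPACE

From now on we assume (G) and $\gamma\le1$. The positive constants $c,C$ depend only on $d,\tau,p,\eta_*$ and may change from line to line.

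Put $T_j=1+\gamma j$. Since $0\preceq H\preceq I/4$, the operator $A$ is a contraction in both norms, and the spectral theorem gives
$$\|A^jh\|\le CT_j^{-1/2}\|h\|_{\mathcal H},\qquad\|HA^jf\|\le CT_j^{-1}\|f\|,\qquad\|HA^jf\|_{\mathcal H}\le CT_j^{-1/2}\|f\|.\tag{6}$$

Let $w(x)=e^{-|x|^2/2\tau^2}$. For $d=1$, the functions $w(x)x^j/(\tau^j\sqrt{j!})$ form an orthonormal basis of $\mathcal H$. In higher dimension one takes tensor products (Steinwart et al., 2006). Every $f\in\mathcal H$ thus extends to an entire function $f(z)=\langle f,\Phi(z)\rangle_{\mathcal H}$, which tends to zero at infinity on $\mathbb R^d$. Here the inner product is extended bilinearly, $\Phi(z)$ is locally bounded, and $\langle\Phi(z),\Phi(z)\rangle_{\mathcal H}=1$ for all complex $z$.

Let $\ell_m$ be the orthonormal Legendre polynomials on $[-1,1]$. For a multi-index $\mathbf m$, put
$$e_{\mathbf m}(x)=w(x)\prod_{i=1}^d\ell_{m_i}(x_i),\qquad s_{\mathbf m}=\prod_{i=1}^d\frac1{(4\tau^2)^{m_i}m_i!}.$$
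Every $f\in L_2(p)$ has an expansion $f=\sum f_{\mathbf m}e_{\mathbf m}$, with $c\|f\|^2\le\sum f_{\mathbf m}^2\le C\|f\|^2$. Note that $s_{\mathbf m}\le C^{|\mathbf m|}/|\mathbf m|!$.

We use two classical facts due to Bernstein (see Trefethen, 2013, Chapter 8).

- A polynomial of degree $m$ bounded by one on $[-1,1]$ is bounded by $r^m$ on $E_r$. In particular, $|\ell_m|\le\sqrt{m+1}\,r^m$ on $E_r$.
- A function that is holomorphic and bounded by one inside $E_r$ is within $2r^{-m}/(r-1)$ of a polynomial of degree $m$, uniformly on $[-1,1]$.

**Lemma 1.** *We have $\|e_{\mathbf m}\|_{\mathcal H}\le Cs_{\mathbf m}^{-1/2}$, and $|f_{\mathbf m}|\le Cs_{\mathbf m}^{1/2}\|f\|_{\mathcal H}$ for all $f\in\mathcal H$.*

*Proof.* Both statements tensorize, so let $d=1$. In the orthonormal basis above, let $U_i$ be the absolute value of the coordinate of $e_m$ at degree $m-2i$. Let $V_i$ be that of the functional $f\mapsto f_m$ at degree $m+2i$. All other coordinates vanish.

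The leading coefficient of $\ell_m$ is $\sqrt{m+1/2}\;2^{-m}\binom{2m}m$, which is of order $2^m$. So $U_0=1/V_0$ is of order $s_m^{-1/2}$. Rodrigues' formula gives
$$\frac{U_{i+1}}{U_i}=\frac{\sqrt{(m-2i)(m-2i-1)}}{2\tau^2(i+1)(2m-2i-1)},\qquad\frac{V_{i+1}}{V_i}=\frac{\sqrt{(m+2i+2)(m+2i+1)}}{2\tau^2(i+1)(2m+2i+3)}.$$
Both ratios are at most $1/(2\tau^2(i+1))$. Hence $\sum U_i\le CU_0$ and $\sum V_i\le CV_0$. ∎

Let $D$ be either the cube or, when $d=1$, an ellipse $E_r$ with $(1+\rho)/2\le r<\rho$. Let $\|\cdot\|_D$ be the supremum norm on $D$. Let $\mathcal A$ be the algebra of continuous functions on $D$ that are real on the cube and, in the case of an ellipse, holomorphic inside it. Then $\mathcal H\subset\mathcal A$ and $g\in\mathcal A$. All constants below are uniform in $r$.

Lemma 1 has two consequences. First, $\|e_{\mathbf m}\|_D\le C^{|\mathbf m|+1}$ and $|f_{\mathbf m}|\le C\|f\|^{1-\varepsilon}(s_{\mathbf m}^{1/2}\|f\|_{\mathcal H})^\varepsilon$. Summing over $\mathbf m$ gives, for every $\varepsilon\in(0,1]$,
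$$\|f\|_D\le C_\varepsilon\|f\|^{1-\varepsilon}\|f\|_{\mathcal H}^\varepsilon.\tag{7}$$

Second, if $f_{\mathbf m}=0$ whenever $|\mathbf m|<m$, then $\langle f,Hf\rangle_{\mathcal H}=\|f\|^2\le C2^{-m}\|f\|_{\mathcal H}^2$. These are at most $m^d$ constraints, so the min–max principle gives $\operatorname{tr}H^{1/4}<\infty$.

The coefficients of $g$ decay much more slowly than those of a function in $\mathcal H$.

**Lemma 2.** *There is $\rho>1$ such that, for every large $m$, some $\mathbf i$ with $|\mathbf i|\ge m$ satisfies $|g_{\mathbf i}|\ge m^{-2d}\rho^{-m}$. For $d=1$, one may take the $\rho$ of Section 5.3.*

*Proof.* Choose a segment crossing the cube, parallel to the first axis, on which $\eta_*$ is not identically zero. Define $\rho$ as in Section 5.3 for the restriction of $\eta_*$ to this segment. Since $g=1-2/(1+e^{\eta_*})$, the function
$$h(\omega)=(g/w)\big((\omega+\omega^{-1})/2\big)$$
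is meromorphic on $\mathbb C\setminus\{0\}$. It has no pole in $1\le|\omega|<\rho$, and it has poles $\omega_1,\dots,\omega_J$ on $|\omega|=\rho$, with $J\ge1$.

By the residue theorem, its Fourier coefficients on the unit circle are
$$\hat h_m=\sum_{l=1}^J\pi_l(m)\,\omega_l^{-m}+o(\rho^{-m}),$$
where the $\pi_l$ are nonzero polynomials. Keeping the terms of highest degree in $m$ and inverting a Vandermonde matrix gives $\max_{0\le i<J}|\hat h_{m+i}|\ge c\rho^{-m}$ for large $m$.

Subtracting a polynomial of degree less than $m$ from $g/w$ does not change these coefficients. So $g/w$ is at uniform distance at least $c\rho^{-m}$ from every such polynomial.

On the other hand, $g/w$ is holomorphic near the cube. Bernstein's approximation bound, applied in the coordinate with the largest index, gives $|g_{\mathbf i}|\le Ce^{-c|\mathbf i|}$. The Legendre series therefore converges uniformly, and
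$$\sum_{|\mathbf i|\ge m}(1+|\mathbf i|)^{d/2}|g_{\mathbf i}|\ge c\rho^{-m}.$$
For a large constant $C'$, the indices with $|\mathbf i|>C'm$ contribute at most half of the right-hand side. There are $O(m^d)$ other indices, so one of them has $|g_{\mathbf i}|\ge cm^{-3d/2}\rho^{-m}$. ∎

## APPENDIX C: THE STOCHASTIC EXPANSION

Write $L=\log n$ and $G_m=\frac1m\sum_{j<m}A^jg$, and put
$$\beta_-=\min_{n/2\le m\le n}\|G_m\|,\qquad\beta_+=\frac1n\sum_{j<n}\ \sup_{f\in\mathcal A,\ \|f\|_D\le1}\|A^jf\|\ \le\ C.$$

**Lemma 3.** *Let $n$ be large, $\Lambda\ge L$ and $n^{-1/4}\le\gamma\le\Lambda^{-20}$. Assume that*
$$1+\|g\|_D\le\Lambda,\qquad\|HA^jf\|_D\le\Lambda T_j^{-1}\|f\|_D\quad(f\in\mathcal A,\ j\le n).\tag{8}$$
*Then*
$$c\beta_--C\Lambda^6\big(\gamma^{2/5}\beta_++n^{-1/8}\big)\le\frac{\sqrt{\mathbb E\,\mathcal R(\bar{\bar\mu}_n)}}\gamma\le C\Lambda^2\big(\beta_++n^{-1/8}\big),\tag{9}$$
$$c\le\frac{\sqrt{\mathbb E\,\mathcal R(\bar\mu_n)}}\gamma\le C\Lambda^2.\tag{10}$$

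*Proof.*

**Step 1: burn-in.** Let $B=\|\eta_*\|_{\mathcal H}$ and $t_1=\lceil\gamma^{-3/2}\rceil$. Expanding the square gives
$$\|u_{t+1}\|_{\mathcal H}^2\le\|u_t\|_{\mathcal H}^2-2\gamma\int(\sigma(\eta_t)-\mu_*)u_t\,dp+2\gamma\langle u_t,\xi_{t+1}\rangle_{\mathcal H}+\gamma^2.$$
Stop the martingale part when $\|u_t\|_{\mathcal H}^2$ first exceeds $B^2+2$. Its increments are then at most $C\gamma$. By Azuma's maximal inequality, it stays below one up to time $t_1$, except with probability $\exp(-c\gamma^{-1/2})\le n^{-10}$.

Suppose that it does. The integral is nonnegative and $\gamma^2t_1\le1$, so $\|u_t\|^2_{\mathcal H}\le B^2+2$ for all $t\le t_1$. The iterates are then uniformly bounded, and the integral is at least $c\|u_t\|^2$. Summing over $t$ shows that $\|u_t\|\le C\gamma^{1/4}$ for some $t<t_1$.

Let $t_0$ be the first time at which this last inequality holds. We condition on the past at $t_0$, on the event that $t_0<t_1$ and $\|u_t\|_{\mathcal H}^2\le B^2+2$ for all $t\le t_0$. We then restart the clock, so that
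$$\|u_0\|_{\mathcal H}\le C,\qquad\|u_0\|\le C\gamma^{1/4}.$$
There remain $n'=n-t_0\in[n/2,n]$ iterates, to which (3)–(5) apply with $n'$ in place of $n$. The discarded iterates contribute $O(t_1/n)=O(\gamma n^{-1/8})$ to the error of each average.

**Step 2: the linear terms.** By (6), $\|v_t\|\le C(\gamma^{-1/2}+\gamma t)^{-1/2}$. Using also (7) with $\varepsilon=1/5$, we get
$$\|v_t\|_D\le C(\gamma^{-1/2}+\gamma t)^{-2/5},\qquad\|\bar v\|\le C(\gamma n)^{-1/2}\le C\gamma n^{-1/8}.$$

For the noise, $\|\xi_t\|_{\mathcal H}\le2$, and for $f\in\mathcal H$,
$$\mathbb E\big[\langle\xi_t,f\rangle_{\mathcal H}^2\mid\text{past}\big]=\|f\|^2+\operatorname{Var}_p\big[(\sigma(\eta_{t-1})-\mu_*)f\big]\le C\|f\|^2.\tag{11}$$
We also have
$$\gamma^2\sum_{j<t}HA^{2j}=\gamma(2I-\gamma H)^{-1}(I-A^{2t})\preceq\gamma I.\tag{12}$$

So for a unit vector $f\in\mathcal H$, the quantity $\langle\zeta_t,f\rangle_{\mathcal H}$ is a sum of martingale differences bounded by $a=2\gamma$, with total conditional variance at most $V=C\gamma$. Freedman's inequality (Freedman, 1975) bounds the probability that it exceeds $x$ in absolute value by $2\exp(-x^2/(2V+2ax))$. This is at most $n^{-12}$ for $x=C\sqrt{\gamma L}$.

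Apply this to the normalized coefficient functionals with $|\mathbf m|\le L$, for all $t\le n$. By Lemma 1, on an event $\Omega$ of probability at least $1-n^{-10}$, all these coefficients satisfy $|(\zeta_t)_{\mathbf m}|\le Cs_{\mathbf m}^{1/2}\sqrt{\gamma L}$. For $|\mathbf m|>L$, use $\|\zeta_t\|_{\mathcal H}\le2n$. The total contribution of those indices to $\|\zeta_t\|_D$ is smaller than any power of $1/n$. Thus
$$\|\zeta_t\|_D\le C\sqrt{\gamma L}\quad\text{on }\Omega,\text{ for all }t\le n.$$

Finally, $n'\bar\zeta=\sum_{1\le i<n'}\big(\gamma\sum_{j<n'-i}A^j\big)\xi_i$. Orthogonality of martingale differences and (11) give
$$\mathbb E\|\bar\zeta\|^2\le\frac C{n^2}\sum_{j\le n}\operatorname{tr}\big[(I-A^j)^2\big]\le\frac Cn\operatorname{tr}\big[(nH)^{1/4}\big]\le Cn^{-3/4}\le C\gamma^2n^{-1/4}.$$

**Step 3: the nonlinear term.** We have the exact formula
$$Q_t=\frac{e^{u_t}-1}{1+\frac{1+g}2(e^{u_t}-1)}-u_t.$$
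Hence, if $\Lambda\|u_t\|_D$ is below a small absolute constant, then $Q_t\in\mathcal A$ and
$$\|Q_t\|_D\le C\Lambda\|u_t\|_D^2,\qquad\|Q_t+gu_t^2/2\|_D\le C\Lambda^2\|u_t\|_D^3.\tag{13}$$

Let $b_t=\sqrt{\gamma L}+(\gamma^{-1/2}+\gamma t)^{-2/5}$. Then $b_t\le2\gamma^{1/5}\le2\Lambda^{-4}$. For $i\le t$ we have $b_i\le\big(\frac{t+1}{i+1}\big)^{2/5}b_t$, so $\sum_{i<t}b_i^2\le Ctb_t^2$.

On $\Omega$, Step 2 gives $\|v_t+\zeta_t\|_D\le C_1b_t$ for a constant $C_1$. We prove by induction that $\|u_t\|_D\le(C_1+1)b_t$ on $\Omega$. If this holds before time $t$, then (3), (8) and (13) give
$$\|q_t\|_D\le C\Lambda^2\sum_{i<t}\frac{\gamma\,b_i^2}{T_{t-1-i}}\le C\Lambda^3b_t^2.$$
For the last inequality, use $\gamma/T_{t-1-i}\le2/t$ when $i<t/2$. For the other indices, use $b_i\le2b_t$ and $\sum_{j\le n}\gamma/T_j\le CL$. Since $C\Lambda^3b_t\le1$ for large $n$, the induction closes.

Let $t_2=\lceil\gamma^{-7/2}\rceil\le2n^{7/8}$. For $t\ge t_2$, we have $\|v_t\|_D\le C\gamma$ and $b_t^2\le C\gamma L$. Thus, on $\Omega$,
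$$\sum_{t<t_2}\|Q_t\|_D\le C\Lambda^2\gamma n^{7/8},\tag{14}$$
and for $t_2\le t<n'$,
$$\|Q_t\|_D\le C\Lambda^2\gamma,\qquad\|u_t-\zeta_t\|_D\le C\Lambda^4\gamma,\qquad\|Q_t+g\zeta_t^2/2\|_D\le C\Lambda^6\gamma^{3/2}.\tag{15}$$

**Step 4: the mean of the nonlinear term.** By Step 3, the supremum of $(\sigma(\eta_t)-\mu_*)^2$ over the cube has expectation at most $C\gamma^{2/5}$. So (11) gives, as operators on $\mathcal H$,
$$H\preceq\mathbb E[\xi_t\otimes\xi_t]\preceq(1+C\gamma^{2/5})H.$$
Combining this with (12), we obtain, in operator norm,
$$\mathbb E[\zeta_t\otimes\zeta_t]=\frac\gamma2(I-A^{2t})+O(\gamma^{7/5}).$$

Evaluate this bilinear form at $(\Phi(z),\Phi(z))$ for $z\in D$. The identity contributes $\gamma/2$. If $f$ is the real or imaginary part of $\Phi(z)$ and $t\ge t_2$, then (6) and (7) give $\|A^{2t}f\|_D\le CT_t^{-2/5}\le C\gamma$. Hence $\|\mathbb E\zeta_t^2-\gamma/2\|_D\le C\gamma^{7/5}$.

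The complement of $\Omega$ contributes at most $Cn^{-8}$ to this expectation. Together with (15), this gives
$$\Big\|\mathbb E[1_\Omega Q_t]+\frac\gamma4g\Big\|_D\le C\Lambda^6\gamma^{7/5}\qquad(t_2\le t<n').\tag{16}$$

**Step 5: conclusion.** Let $X$ and $Y$ be the right-hand sides of (5) and (4) for the restarted run. Step 2, (14) and (15) give
$$\big(\mathbb E1_\Omega\|X\|^2\big)^{1/2}\le C\Lambda^2\gamma(\beta_++n^{-1/8}),\qquad\big(\mathbb E1_\Omega\|Y\|^2\big)^{1/2}\le C\Lambda^2\gamma.$$
Step 2, (14) and (16) give
$$\Big\|\mathbb E[1_\Omega X]+\frac\gamma4G_{n'}\Big\|\le C\Lambda^6\gamma\big(\gamma^{2/5}\beta_++n^{-1/8}\big),$$
$$\Big\|\mathbb E[1_\Omega Y]-\frac\gamma4(g-G_{n'})\Big\|\le C\Lambda^6\gamma\big(\gamma^{2/5}+n^{-1/8}\big)\le C\gamma\Lambda^{-2}.$$
Since $\mathcal H$ is dense, $H$ is injective on $L_2$. The spectral theorem then gives $\|G_{n'}\|\to0$ as $\gamma n\to\infty$. So $\|g-G_{n'}\|\ge\|g\|/2>0$ for large $n$.

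On the events of Steps 1 and 2, all iterates are uniformly bounded on the cube. By (2), the two risks are then comparable to $\|\bar{\bar\mu}_n-\mu_*\|^2$ and $\|\bar\eta_n-\eta_*\|^2$. Jensen's inequality gives the lower bounds in (9) and (10).

The exceptional events have total probability at most $2n^{-10}$. Both risks are always at most $n+1$, because $|\eta_t|\le n$ on the cube. This gives the upper bounds. ∎

## APPENDIX D: PROOF OF PROPOSITION 2

Let $D$ be the cube, and fix $0<\varepsilon\le\alpha/20$. By (6) and (7),
$$\|HA^jf\|_D\le C_\varepsilon T_j^{-1+\varepsilon/2}\|f\|_D.$$
So Lemma 3 applies with $\Lambda=n^\varepsilon$ for large $n$. As $\varepsilon$ is arbitrarily small, this proves both upper bounds and the lower bound for $\bar\mu_n$.

The term subtracted on the left of (9) is at most a negative power of $n$. It remains to show that $\beta_-\ge n^{-o(1)}$.

Let $G=G_{n'}$ with $n/2\le n'\le n$. The spectral theorem gives $\|g-A^jg\|_{\mathcal H}\le\sqrt{\gamma j}\,\|g\|$, so $\|g-G\|_{\mathcal H}\le C\sqrt n$. Apply Lemma 2 with $m=\lceil2L/\log L\rceil$. It yields an index $\mathbf i$ with
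$$|g_{\mathbf i}|\ge n^{-o(1)},\qquad s_{\mathbf i}\le n^{-2+o(1)}.$$
By Lemma 1, $|(g-G)_{\mathbf i}|\le n^{-1/2+o(1)}$. Therefore $\|G\|\ge c\big(|g_{\mathbf i}|-|(g-G)_{\mathbf i}|\big)\ge n^{-o(1)}$. ∎

## APPENDIX E: PROOF OF PROPOSITION 3

Here the main term can be smaller than every power of $\gamma$, so an expansion on the real interval is not accurate enough. We work instead on an ellipse that almost touches the first pole of $g$. The operators $A^j$ then damp the remainder as strongly as they damp the main term.

Take $D=E_r$ with $r=\rho(1-1/L)$, and put $\delta(T)=\rho^{-N(T)}$. The function $g$ has finitely many poles in $E_\rho$, all at distance at least $c/L$ from $D$. Hence $1+\|g\|_D\le L^C$.

We have $s_{m+l}\le s_ms_l$, which implies $N(TT')\le N(T)+N(T')+1$. Since $N(T)=o(\log T)$, it follows that
$$\delta(T')\le C\,(T/T')^{1/4}\,\delta(T)\qquad(1\le T'\le T).\tag{17}$$

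**Upper bound on $\beta_+$.** Let $f\in\mathcal A$ with $\|f\|_D\le1$, let $j\le n$, and put $M=N(T_j)\le L$. Bernstein's approximation bound gives $|f_m|\le Cr^{-m}$. For $m\le M$, Lemma 1 and (6) give
$$\|A^je_m\|\le C(T_js_m)^{-1/2}\le C(s_M/s_m)^{1/2}\le Cs_{M-m}^{1/2}.$$
For $m>M$, use $\|A^je_m\|\le C$. Summing over $m$,
$$\|A^jf\|\le Cr^{-M}\le C\delta(T_j).$$
With (17), this gives $\beta_+\le C\delta(T_n)$.

**Verification of (8).** Let $h=HA^jf$, and split $A^j$ into two halves. Apply the last display to one half and (6) to the other. Using (17), we get
$$\|h\|\le CT_j^{-1}\delta(T_j),\qquad\|h\|_{\mathcal H}\le CT_j^{-1/2}\delta(T_j).\tag{18}$$
For $m\le M$, the first bound gives $|h_m|\le CT_j^{-1}\delta(T_j)$. For $m>M$, the second bound, Lemma 1 and $s_{M+1}<1/T_j$ give $|h_m|\le Cs_{m-M-1}^{1/2}T_j^{-1}\delta(T_j)$. Therefore
$$\|h\|_D\le C\sum_m\sqrt{m+1}\,\rho^m|h_m|\le C\sqrt L\;T_j^{-1}.$$
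So (8) holds with $\Lambda=L^{C_2}$ for a constant $C_2\ge1$.

**Lower bound on $\beta_-$.** Let $G=G_{n'}$ with $n/2\le n'\le n$. By (18) and (17),
$$\|g-G\|_{\mathcal H}\le\gamma\sum_{j<n}\|HA^jg\|_{\mathcal H}\le C\Lambda\,T_n^{1/2}\,\delta(T_n).$$
Apply Lemma 2 with $m=N(T_n)+1+\lceil\log L\rceil$. It yields $i\ge m$ with $|g_i|\ge L^{-C}\delta(T_n)$. By Lemma 1 and submultiplicativity of $s$,
$$|(g-G)_i|\le C\Lambda\,\delta(T_n)\sup_{l\ge\log L}s_l^{1/2}.$$
The supremum is smaller than any power of $1/L$. Hence $\beta_-\ge L^{-C_3}\delta(T_n)$ for a constant $C_3$.

**Conclusion.** The assumption $n\le\exp(\gamma^{-c_0})$ means $\gamma\le L^{-1/c_0}$. Choose $c_0$ so small that
$$\frac1{c_0}\ge20C_2,\qquad\frac2{5c_0}\ge6C_2+C_3+1.$$
For $\gamma_0$ small, $n\ge\gamma^{-4}$ is large and Lemma 3 applies.

Since $\delta(T_n)=n^{-o(1)}$, the terms in $n^{-1/8}$ are negligible. By the choice of $c_0$, the term $\Lambda^6\gamma^{2/5}\beta_+$ is $o(\beta_-)$. So (9) shows that $\sqrt{\mathbb E\,\mathcal R(\bar{\bar\mu}_n)}$ equals $\gamma\,\delta(T_n)$ up to powers of $L$. By (17), $\delta(T_n)$ is comparable to $\rho^{-N(\gamma n)}$. The statement for $\bar\mu_n$ is (10). ∎

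## References

- A. N. Angelopoulos, M. I. Jordan and R. J. Tibshirani. Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330, 2025.
- D. Babichev and F. Bach. Constant step size stochastic gradient descent for probabilistic modeling. *UAI*, 2018. arXiv:1804.05567.
- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NIPS*, 2013.
- A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 44(4), 2016.
- A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 48(3), 2020.
- K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis and R. Vidal. Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.
- D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.
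- A. Gelfand, Y. Chen, L. van der Maaten and M. Welling. On herding and the perceptron cycling theorem. *NIPS*, 2010.
- J. Keslin and W. B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567, 2026.
- S. Ma and M. Belkin. Diving into the shallows: a computational perspective on large-scale shallow learning. *NIPS*, 2017.
- S. Mandt, M. D. Hoffman and D. M. Blei. Stochastic gradient descent as approximate Bayesian inference. *Journal of Machine Learning Research*, 18, 2017.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.
- B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4), 1992.
- S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. *Analysis and Applications*, 1(1), 2003.
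- I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10), 2006.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
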